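\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}

\title{On the price of simultaneity\\ for sparse universal solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix of rank $r$ can be equipped with one universal solver for least-squares problems and another for minimum-norm problems, or with a single solver that does both jobs. We ask how much larger the single solver may have to be, relative to the average size of the best two separate ones. When size is the number of nonzeros, the worst-case ratio is exactly $1+r$. When size is the (vector) 1-norm, the worst-case ratio is at most $1+\sqrt{2r}$. This value is exact for infinitely many $r$, including all perfect squares and all powers of two, and it is within $\sqrt2$ of the truth for every $r$. Both upper bounds come from explicit rules for merging two solvers. We also determine both ratios, up to absolute constants, for matrices of any prescribed dimensions and rank.

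\medskip
\noindent\textbf{Keywords:} universal solver, generalized inverse, least squares, minimum norm, sparsity, minimum 1-norm, Hadamard matrix
\end{abstract}

\section{Introduction}

Fix a nonzero matrix $A\in\R^{m\times n}$ of rank $r$. A matrix $H\in\R^{n\times m}$ is a \emph{(universal) least-squares solver} for $A$ if $\theta:=Hb$ minimizes $\|A\theta-b\|_2$ for every $b$. It is a \emph{(universal) minimum-norm solver} if $Hb$ is the shortest solution of $A\theta=b$ whenever that system is consistent. It is a \emph{simultaneous solver} if it is both. The pseudoinverse $A^\dagger$ is a simultaneous solver, but it is usually dense, and Machado, Fampa and Lee \cite{MFL} study how to compute sparser solvers of each kind.

The three notions correspond to subsets of the four properties that define $A^\dagger$ \cite{Pen}:
\[
\text{(P1) } AHA=A,\quad \text{(P2) } HAH=H,\quad \text{(P3) } (AH)\T=AH,\quad \text{(P4) } (HA)\T=HA.
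\]

\begin{theorem}[see {\cite[Thms.~3, 4 of Chap.~2; Thms.~1, 2 of Chap.~3]{BG}}]\label{thm:char}\
\begin{enumerate}
\item[(i)] $H$ is a least-squares solver $\iff$ $H$ satisfies {\rm P1+P3} $\iff$ $AH=AA^\dagger$.
\item[(ii)] $H$ is a minimum-norm solver $\iff$ $H$ satisfies {\rm P1+P4} $\iff$ $HA=A^\dagger A$.
\end{enumerate}
\end{theorem}

We measure a solver by its number of nonzeros $\|H\|_0$ or by its vector 1-norm $\|H\|_1$. For $p\in\{0,1\}$, this gives three problems:
\begin{align}
z^p_{13}(A)&:=\min\{\|G\|_p: AG=AA^\dagger\}, \tag{$P^p_{13}$}\\
z^p_{14}(A)&:=\min\{\|K\|_p: KA=A^\dagger A\}, \tag{$P^p_{14}$}\\
z^p_{134}(A)&:=\min\{\|H\|_p: AH=AA^\dagger,\ HA=A^\dagger A\}. \tag{$P^p_{134}$}
\end{align}
A user who has both kinds of problem to solve can keep the pair $(G,K)$ or the single matrix $H$. To compare these options, we define the \emph{price of simultaneity}
\[
\pi_p(A):=\frac{z^p_{134}(A)}{\frac12\bigl(z^p_{13}(A)+z^p_{14}(A)\bigr)}\ \geq\ 1 .
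\]
The single solver is smaller than the pair exactly when $\pi_p(A)<2$. We write $\pi_p(r)$ for the supremum of $\pi_p(A)$ over all matrices of rank $r$, and $\pi_p(m,n,r)$ for the supremum over those of size $m\times n$.

Our question is how large the price can be. For the Frobenius norm the analogous ratio is always $1$, because $A^\dagger$ is optimal for all three problems. We will see that the norms used for sparsity behave very differently.

The following elementary facts are used throughout.

\begin{lemma}\label{lem:basic}\
\begin{enumerate}
\item[(i)] Let $A=UCV\T$, where $U$ and $V$ have $r$ linearly independent columns and $C$ is nonsingular. Then $H$ is a least-squares solver if and only if $V\T H=C^{-1}(U\T U)^{-1}U\T$, and a minimum-norm solver if and only if $HU=V(V\T V)^{-1}C^{-1}$. If $U\T U=V\T V=C^{-1}$, these conditions read $V\T H=U\T$ and $HU=V$.
\item[(ii)] Each of $z^p_{13},z^p_{14},z^p_{134}$ is additive over direct sums, and is unchanged by appending zero rows or columns. Moreover, $\pi_1(A\oplus tI)\to\pi_1(A)$ as $t\to\infty$.
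\item[(iii)] Transposing $A$ exchanges $z^p_{13}$ with $z^p_{14}$ and preserves $z^p_{134}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), substitute $AA^\dagger=U(U\T U)^{-1}U\T$ and $A^\dagger A=V(V\T V)^{-1}V\T$ in Theorem~\ref{thm:char}, and cancel. For (ii), Theorem~\ref{thm:char} shows that the diagonal blocks of a solver for $A\oplus B$ are solvers of the same kind for $A$ and $B$, and that a direct sum of solvers is a solver. Here $B$ may be a zero block, possibly with no rows or no columns. The only solver for $tI$ is $t^{-1}I$, which gives the limit. For (iii), transpose the equations of Theorem~\ref{thm:char}.
\end{proof}

\medskip
\noindent\textbf{Literature Overview.}
Fuentes, Fampa and Lee \cite{FFL} introduced 1-norm minimization subject to subsets of P1--P4. They tabulated all three optimal values on random instances; at rank 8, their numbers give $\pi_1(A)\approx1.2$. Later work examines what other requirements cost: minimum rank with a block structure \cite{FL18,XFLP}, intermediate rank \cite{FLP}, and a prescribed number of nonzero rows \cite{FL26}. None of these latter papers imposes P3 and P4 together.

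The closest work is \cite{MFL}, which gives formulations and algorithms for $P^1_{134}$ and proves that $z^0_{134}(A)\le r(m+n-r)$. From this bound one can deduce $\pi_0(r)\le2r$. Penrose's construction of a common solution of two matrix equations \cite{Pen}, combined with the Kadec--Snobar theorem on projections \cite{KS}, can be made to give $\pi_1(r)\le 1+2\sqrt r$. We have found neither deduction in print, nor any result showing that the price can be large.

We borrow two ideas. The reweighting in \S\ref{sec:merge1} is the Schur test, used in the manner of the changes of density familiar from the theory of projection constants. The sign matrices in \S\ref{sec:sharp1} are a version of a construction of Nikiforov \cite[\S2.5]{Nik}, which rests on a method of Kharaghani \cite{Kha}.

\medskip
\noindent\textbf{Organization and Contributions.}
In \S\ref{sec:one}, we treat the 1-norm. We give a closed formula that merges any two solvers into a simultaneous one, and we prove that
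\[
1+\sqrt2\,\lfloor\sqrt r\rfloor\ \le\ \pi_1(r)\ \le\ 1+\sqrt{2r}.
\]
The upper bound is exact if $r$ is a perfect square, and also if a symmetric Hadamard matrix of order $2r$ exists.

In \S\ref{sec:zero}, we treat the number of nonzeros, and we prove that
\[
\pi_0(r)=1+r\qquad\text{for every } r\geq 1.
\]
The extremal matrices have a \emph{diagonal} least-squares solver and a \emph{diagonal} minimum-norm solver. Among them are $n\times n$ matrices for which every simultaneous solver has more than $n^2/6$ nonzeros.

In \S\ref{sec:shape}, we prescribe the dimensions as well. With $\rho:=\min\{r,m-r,n-r\}$, we prove that
\[
\pi_0(m,n,r)=\Theta(1+\rho),\qquad \pi_1(m,n,r)=\Theta(\sqrt{1+\rho}),
\]
with explicit absolute constants.

In \S\ref{sec:outlook}, we describe what remains open.

\medskip
\noindent\textbf{Notation.}
For a matrix $X$, we write $\|X\|_1$ and $\|X\|_\infty$ for the sum and the maximum of the absolute values of its entries, $\|X\|_F$ for its Frobenius norm, and $\mathcal R(X)$ for its range. Also, $\langle X,Y\rangle:=\tr(X\T Y)$. We denote direct sum by $\oplus$, Kronecker product by $\otimes$, the standard unit vectors by $\mathbf e_i$, and the all-ones vector in $\R^k$ by $\mathbf 1_k$. A Hadamard matrix is a square $\pm1$ matrix with orthogonal rows.

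Whenever $G$ is a least-squares solver and $K$ is a minimum-norm solver, we put $\Delta:=G-K$. Both matrices satisfy P1, so
\begin{equation}\label{eq:compat}
A\Delta A=0 .
\end{equation}

\section{The price in the 1-norm}\label{sec:one}

\subsection{Merging two solvers}\label{sec:merge1}

We start from a convex combination of $G$ and $K$. We then correct its columns and its rows by two weighted least-squares steps, with weights read off from $\Delta$. In the weighted inner product the two corrections are orthogonal, and this is the source of the constant $\sqrt{2r}$.

\begin{theorem}\label{thm:merge}
Let $G$ be a least-squares solver and $K$ a minimum-norm solver for $A$. Let $D_\alpha$ and $D_\beta$ be the diagonal matrices with entries $\alpha_i:=\sum_j|\Delta_{ij}|$ and $\beta_j:=\sum_i|\Delta_{ij}|$. For $t\in[0,1]$, the matrix
\[
H_t:=(1-t)G+tK+t\,D_\alpha A\T(AD_\alpha A\T)^\dagger A\Delta-(1-t)\,\Delta A(A\T D_\beta A)^\dagger A\T D_\beta
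\]
is a simultaneous solver. With $r_1:=\min\{r,m-r\}$ and $r_2:=\min\{r,n-r\}$, it satisfies
\[
\|H_t\|_1\le(1-t)\|G\|_1+t\|K\|_1+\sqrt{t^2r_1+(1-t)^2r_2}\;\|\Delta\|_1 .
\]
\end{theorem}

\begin{proof}
Let $R:=D_\alpha^{1/2}$, $C:=D_\beta^{1/2}$ and $Z:=R^\dagger\Delta C^\dagger$. A row or column of $\Delta$ with weight zero vanishes, so $\Delta=RZC$. Consider the orthogonal projectors
\[
P:=(AR)^\dagger AR,\qquad Q:=CA(CA)^\dagger .
\]
By \eqref{eq:compat}, $PZQ=(AR)^\dagger A\Delta A(CA)^\dagger=0$. Using $Y^\dagger=Y\T(YY\T)^\dagger=(Y\T Y)^\dagger Y\T$, we can write
\[
H_t=(1-t)G+tK+RNC,\qquad\text{where } N:=tPZ-(1-t)ZQ .
\]

\smallskip\noindent\emph{Feasibility.}
We have $PN=tPZ$ and $NQ=-(1-t)ZQ$. Because $ARP=AR$ and $QCA=CA$, it follows that
\[
ARNC=tA\Delta,\qquad RNCA=-(1-t)\Delta A .
\]
Also, $(1-t)G+tK=G-t\Delta=K+(1-t)\Delta$. Hence $AH_t=AG=AA^\dagger$ and $H_tA=KA=A^\dagger A$.

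\smallskip\noindent\emph{The norm.}
For unit vectors $x$ and $y$, summing over the nonzero entries of $\Delta$, the Cauchy--Schwarz inequality gives
\[
|x\T Zy|\le\sum|\Delta_{ij}|\frac{|x_i|}{\sqrt{\alpha_i}}\frac{|y_j|}{\sqrt{\beta_j}}
\le\Bigl(\sum|\Delta_{ij}|\frac{x_i^2}{\alpha_i}\Bigr)^{1/2}\Bigl(\sum|\Delta_{ij}|\frac{y_j^2}{\beta_j}\Bigr)^{1/2}\le1 .
\]
So the singular values of $Z$, and hence those of $PZ$ and $ZQ$, are at most $1$.

Next, $PZ=(AR)^\dagger A\Delta C^\dagger$ and $ZQ=R^\dagger\Delta A(CA)^\dagger$. By \eqref{eq:compat}, $\rank(A\Delta)\le r_1$ and $\rank(\Delta A)\le r_2$. Therefore $\|PZ\|_F^2\le r_1$ and $\|ZQ\|_F^2\le r_2$. Moreover, $\langle PZ,ZQ\rangle=\tr(Z\T PZQ)=0$, so
\[
\|N\|_F^2\le t^2r_1+(1-t)^2r_2 .
\]
Finally,
\[
\|RNC\|_1=\sum_{i,j}\sqrt{\alpha_i\beta_j}\,|N_{ij}|\le\Bigl(\sum_{i,j}\alpha_i\beta_j\Bigr)^{1/2}\|N\|_F=\|\Delta\|_1\|N\|_F .\qedhere
\]
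\end{proof}

\begin{corollary}\label{cor:upper}
For every $A\in\R^{m\times n}$ of rank $r$, we have
\[
\pi_1(A)\le1+\sqrt{r_1+r_2}\le1+\sqrt{2r}
\qquad\text{and}\qquad
\pi_1(A)\le2+2\sqrt{\min\{r_1,r_2\}} .
\]
\end{corollary}

\begin{proof}
Take $G$ and $K$ optimal, and use $\|\Delta\|_1\le\|G\|_1+\|K\|_1$. The first bound comes from $t=\frac12$, and the second from $t\in\{0,1\}$.
\end{proof}

Problem $P^1_{13}$ separates by columns and $P^1_{14}$ by rows, into a total of $m+n$ linear programs with $r$ equations each. By contrast, $P^1_{134}$ has $r(m+n-r)$ independent equations, which couple the rows with the columns. The matrix $H_{1/2}$ turns the solutions of the small programs into a $(1+\sqrt{2r})$-approximate solution of the large one. It need not be sparse.

\subsection{Sharpness}\label{sec:sharp1}

For the bound to be nearly attained, $G$ and $K$ should have nearly disjoint supports. The difficulty is that they cannot be prescribed independently: $G$ must satisfy $G\T\mathcal R(A\T)=\mathcal R(A)$, while $K$ must satisfy $K\mathcal R(A)=\mathcal R(A\T)$. We separate them by repeating half of the rows and half of the columns of a matrix many times.

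\begin{proposition}\label{prop:lower}
Let $X\in\R^{d\times r}$ have orthonormal columns, and let $W\in\R^{2r\times2r}$ be symmetric and orthogonal, with $\tr W=0$. Put
\[
S:=I_d\oplus(-I_d),\qquad \Theta:=(X\oplus X)W(X\oplus X)\T S .
\]
Then
\[
\pi_1(r)\ \ge\ \frac{2r+\tr\Theta}{2d\,\|\Theta\|_\infty}\,.
\]
\end{proposition}

\begin{proof}
The matrix $W$ is determined by its $(+1)$-eigenspace, which has dimension $r$, and the right-hand side depends continuously on this subspace. After a small perturbation, we may therefore assume that the $(+1)$- and $(-1)$-eigenspaces are the ranges of $\left[\begin{smallmatrix}I\\T\T\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}T\\-I\end{smallmatrix}\right]$, for a nonsingular $T\in\R^{r\times r}$. Let
\[
U:=\begin{bmatrix}XT\\X\end{bmatrix},\qquad V:=\begin{bmatrix}X\\XT\T\end{bmatrix},
\]
and let $P$ and $Q$ be the orthogonal projectors onto $\mathcal R(V)$ and $\mathcal R(U)$, respectively. The isometry $X\oplus X$ maps the two eigenspaces onto $\mathcal R(V)$ and $\mathcal R(SU)$. So $\Theta S=P-SQS$, that is,
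\begin{equation}\label{eq:theta}
\Theta=PS-SQ .
\end{equation}

\smallskip\noindent\emph{The instances.}
For an integer $\ell\ge1$, let $E:=(\mathbf 1_\ell\otimes I_d)\oplus I_d$ and $F:=I_d\oplus(\mathbf 1_\ell\otimes I_d)$. The matrix
\[
A_\ell:=(EU)\,T^{-1}(FV)\T
\]
has rank $r$. By Lemma~\ref{lem:basic}(i), its least-squares solvers and its minimum-norm solvers are given, respectively, by
\begin{equation}\label{eq:big}
V\T F\T H=T(\ell\,T\T T+I)^{-1}U\T E\T,\qquad HEU=FV(\ell\,TT\T+I)^{-1}T .
\end{equation}
Let $\bar H:=F\T HE\in\R^{2d\times2d}$. This matrix is obtained by adding up entries of $H$ in disjoint groups, so $\|\bar H\|_1\le\|H\|_1$. Multiply the first equation of \eqref{eq:big} by $E$ on the right, and the second by $F\T$ on the left. We get
\begin{align}
V\T\bar H&=Y_\ell:=T(\ell\,T\T T+I)^{-1}\begin{bmatrix}\ell\,T\T X\T&X\T\end{bmatrix},\label{eq:a}\\
\bar HU&=Z_\ell:=\begin{bmatrix}X\\ \ell\,XT\T\end{bmatrix}(\ell\,TT\T+I)^{-1}T .\label{eq:b}
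\end{align}
Conversely, if $\bar H$ satisfies \eqref{eq:a} or \eqref{eq:b}, then $H:=(F^\dagger)\T\bar HE^\dagger$ satisfies the corresponding equation of \eqref{eq:big}. This $H$ spreads each entry of $\bar H$ evenly over its group, so $\|H\|_1=\|\bar H\|_1$.

Let $G_0:=\frac12(I+S)=I_d\oplus0$ and $K_0:=\frac12(I-S)=0\oplus I_d$. Because $T$ is nonsingular, as $\ell\to\infty$ we have
\[
Y_\ell\to\begin{bmatrix}X\T&0\end{bmatrix}=V\T G_0,\qquad Z_\ell\to\begin{bmatrix}0\\X\end{bmatrix}=K_0U .
\]

\smallskip\noindent\emph{Separate solvers.}
The matrix $G_0+(V^\dagger)\T(Y_\ell-V\T G_0)$ satisfies \eqref{eq:a} and tends to $G_0$. The matrix $K_0+(Z_\ell-K_0U)U^\dagger$ satisfies \eqref{eq:b} and tends to $K_0$. Hence $z^1_{13}(A_\ell)$ and $z^1_{14}(A_\ell)$ are both at most $d+o(1)$.

\smallskip\noindent\emph{Simultaneous solvers.}
If $\bar H$ satisfies both \eqref{eq:a} and \eqref{eq:b}, then $P\bar H=(V^\dagger)\T Y_\ell$ and $\bar HQ=Z_\ell U^\dagger$. By \eqref{eq:theta}, the number
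\[
\langle\Theta,\bar H\rangle=\langle S,P\bar H\rangle-\langle S,\bar HQ\rangle
\]
therefore depends only on $\ell$. Using $G_0S=G_0$ and $SK_0=-K_0$, we see that it tends to
\[
\langle S,PG_0\rangle-\langle S,K_0Q\rangle=\tr(PG_0)+\tr(K_0Q)=r+\tfrac12\tr\Theta .
\]
Because $\langle\Theta,\bar H\rangle\le\|\Theta\|_\infty\|H\|_1$, we obtain
\[
z^1_{134}(A_\ell)\ge\frac{2r+\tr\Theta}{2\|\Theta\|_\infty}-o(1).
\]
Dividing by $d+o(1)$ and letting $\ell\to\infty$ completes the proof.
\end{proof}

It remains to choose $X$ and $W$ so that all entries of $\Theta$ have the same absolute value and its diagonal is positive.

\begin{theorem}\label{thm:one}
For every $r\ge1$,
\[
1+\sqrt2\,\lfloor\sqrt r\rfloor\le\pi_1(r)\le1+\sqrt{2r}.
\]
If $r=ks^2$ for positive integers $k$ and $s$, and a symmetric Hadamard matrix of order $2k$ exists, then $\pi_1(r)=1+\sqrt{2r}$.
\end{theorem}

\begin{proof}
The upper bound is Corollary~\ref{cor:upper}. Let $r=ks^2$, and let $\mathcal H$ be a symmetric Hadamard matrix of order $2k$.

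We may assume that $\tr\mathcal H=0$. Indeed, the eigenvalues of $\mathcal H$ are $\pm\sqrt{2k}$ and its trace is an integer, so the trace is zero unless $2k$ is a square. In that case $r$ is twice a square, and we may take $k=2$ and $\mathcal H=\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]\otimes\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ instead. After a symmetric permutation, the diagonal of $\mathcal H$ consists of $k$ entries $1$ followed by $k$ entries $-1$.

Let $X_0$ have $s^2$ columns and one row $2^{-s/2}(\mathbf e_i\otimes x)\T$ for each pair $(i,x)\in\{1,\dots,s\}\times\{\pm1\}^s$. Because $\sum_xxx\T=2^sI$, the columns of $X_0$ are orthonormal. Let $\Sigma$ be the symmetric orthogonal matrix of order $s^2$ defined by $\Sigma(a\otimes b)=b\otimes a$ for $a,b\in\R^s$. The entry of $X_0\Sigma X_0\T$ in row $(i,x)$ and column $(j,y)$ is
\[
2^{-s}(\mathbf e_i\otimes x)\T(y\otimes\mathbf e_j)=2^{-s}y_ix_j .
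\]
So all entries equal $\pm2^{-s}$, and the diagonal entries equal $2^{-s}$.

We apply Proposition~\ref{prop:lower} with
\[
X:=I_k\otimes X_0,\qquad d=ks2^s,\qquad W:=(2k)^{-1/2}\,\mathcal H\otimes\Sigma .
\]
Then $\Theta S=(2k)^{-1/2}\,\mathcal H\otimes(X_0\Sigma X_0\T)$. So all entries of $\Theta$ have absolute value $c:=2^{-s}(2k)^{-1/2}$, and its diagonal entries equal $c$. Hence
\[
\tr\Theta=2d\,\|\Theta\|_\infty=2dc=\sqrt{2r},
\]
and $\pi_1(r)\ge(2r+\sqrt{2r})/\sqrt{2r}=1+\sqrt{2r}$.

The case $k=1$ covers all perfect squares. By Lemma~\ref{lem:basic}(ii), $\pi_1(r)$ is nondecreasing in $r$, which gives the lower bound for general $r$.
\end{proof}

The constructions of Sylvester and Paley \cite{Pal} give symmetric Hadamard matrices of order $2k$ when $k$ is a power of two, and when $k-1$ is a prime power congruent to $1$ modulo $4$. Such matrices are conjectured to exist for all even $k$, which would give $\pi_1(r)=1+\sqrt{2r}$ for all even $r$.

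\begin{example}
Let $u:=(1,\tau,\dots,\tau)\T\in\R^{\ell+1}$, where $\tau:=\sqrt2-1$. Up to scaling and the order of the rows, $uu\T$ is the matrix $A_\ell$ of Proposition~\ref{prop:lower} for $X=[1]$ and $W=\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$. So $\pi_1(uu\T)\to1+\sqrt2>2$. Even for a positive semidefinite matrix of rank one, two solvers can be cheaper than one.
\end{example}

\section{The price in the number of nonzeros}\label{sec:zero}

\subsection{Merging two solvers}

Here we replace the weighted correction of \S\ref{sec:merge1} by one that is supported on a column basis of $A$, as in the column-block construction of \cite{XFLP}. The second inequality below is needed only in \S\ref{sec:shape}.

\begin{proposition}\label{prop:merge0}
For every $A\in\R^{m\times n}$ of rank $r$,
\[
z^0_{134}\le z^0_{14}+r\,z^0_{13}
\qquad\text{and}\qquad
z^0_{134}\le z^0_{13}+(n-r)\bigl(z^0_{13}+z^0_{14}\bigr).
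\]
The same inequalities hold with the subscripts $13$ and $14$ exchanged and $n$ replaced by $m$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:basic}(ii), we may delete the zero rows of $A$. Let $G$ and $K$ be optimal. Let $T\subseteq\{1,\dots,n\}$ index a basis of the columns of $A$, and let $P\in\R^{n\times n}$ be the unique matrix that satisfies $AP=A$ and vanishes outside the rows $T$. If $Ax=0$, then $APx=0$, and so $Px=0$. By \eqref{eq:compat}, this gives $P\Delta A=0$. Thus
\[
H:=K+P\Delta=G-(I-P)\Delta
\]
satisfies $AH=AG$ and $HA=KA$, and it is a simultaneous solver.

We have $\|P\Delta\|_0\le rm$. Also, $\mathbf e_j\T AA^\dagger A=\mathbf e_j\T A\ne0$ for every $j$, so the symmetric matrix $AA^\dagger=AG$ has no zero column. Hence $\|G\|_0\ge m$, and the first inequality follows.

For the second, let $w_i$ be the number of nonzeros in row $i$ of $\Delta$, and choose the basis $T$ to maximize $\sum_{i\in T}w_i$. The columns of $I-P$ indexed by $T$ vanish. For $i\notin T$, column $i$ of $I-P$ has support
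\[
C_i:=\{i\}\cup\{t\in T:P_{ti}\ne0\}.
\]
If $t\in C_i\cap T$, then exchanging $t$ for $i$ gives another basis, so $w_t\ge w_i$. Therefore
\[
\|(I-P)\mathbf e_i\mathbf e_i\T\Delta\|_0=|C_i|\,w_i\le\sum_{t\in C_i}w_t\le\|\Delta\|_0\le\|G\|_0+\|K\|_0 .
\]
Summing over the $n-r$ indices $i\notin T$ gives the second inequality. The last statement follows from Lemma~\ref{lem:basic}(iii).
\end{proof}

\subsection{Sharpness}

We construct a family of matrices with about $(r+1)n$ parameters, each member of which has diagonal solvers of both kinds. We then show that any simultaneous solver, after a diagonal scaling, determines all of the parameters.

We use the following standard facts about dimension; see \cite[\S2.8]{BCR}. If $f$ is a semialgebraic map on a semialgebraic set $\mathcal Z$, then $\dim f(\mathcal Z)\le\dim\mathcal Z$, with equality if $f$ is injective. The dimension of a finite union is the largest dimension of its members, and a semialgebraic smooth manifold has its usual dimension.

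\begin{proposition}\label{prop:diag}
For all $r\ge1$ and $n\ge2r$, there is an $A\in\R^{n\times n}$ of rank $r$ that has a diagonal least-squares solver and a diagonal minimum-norm solver, and satisfies
\[
z^0_{134}(A)\ \ge\ (r+1)n-\tfrac12r(3r+1).
\]
\end{proposition}

\begin{proof}
Let $\mathcal P$ be the set of pairs $(B,M)$ such that
\begin{itemize}
\item $B\in\R^{(n-r)\times r}$ has orthonormal columns and no zero row;
\item $M\in\R^{n\times n}$ is diagonal, with diagonal entries greater than $1$.
\end{itemize}
The matrices $B$ form a nonempty open subset of a Stiefel manifold. So $\mathcal P$ is a semialgebraic manifold of dimension
\[
\delta:=r(n-r)-\tfrac12r(r+1)+n=(r+1)n-\tfrac12r(3r+1).
\]

\smallskip\noindent\emph{The instances.}
Put $S:=(-I_r)\oplus I_{n-r}$. For $(B,M)\in\mathcal P$, let
\[
X:=\begin{bmatrix}I_r\\B\end{bmatrix},\qquad V:=M^{1/2}X,\qquad U:=(M+S)^{1/2}X .
\]
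We have $X\T SX=B\T B-I=0$, and hence $U\T U=V\T V$. Let $A:=U(V\T V)^{-1}V\T$. By Lemma~\ref{lem:basic}(i), the two kinds of solver for $A$ are given by $V\T H=U\T$ and by $HU=V$. The diagonal matrix $G:=(M+S)^{1/2}M^{-1/2}$ satisfies the first equation, and $K:=G^{-1}$ satisfies the second.

If $H$ satisfies both, then $L:=M^{1/2}H(M+S)^{1/2}$ has the same support as $H$, and
\begin{equation}\label{eq:L}
LX=MX,\qquad L\T X=(M+S)X .
\end{equation}

\smallskip\noindent\emph{The matrix $L$ determines $(B,M)$.}
Suppose that the same $L$ also satisfies \eqref{eq:L} for $(B',M')\in\mathcal P$, with corresponding matrix $X'$. Evaluating each of $(X')\T LX$ and $(X')\T L\T X$ in two ways gives
\[
(X')\T MX=(X')\T(M'+S)X,\qquad (X')\T(M+S)X=(X')\T M'X .
\]
Subtracting, we get $(X')\T SX=0$, that is, $(B')\T B=I_r$. Hence
\[
\|B-B'\|_F^2=2r-2\tr\bigl((B')\T B\bigr)=0,
\]
and $X=X'$. Now \eqref{eq:L} gives $(M-M')X=0$. Because $X$ has no zero row, $M=M'$.

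\smallskip\noindent\emph{Counting dimensions.}
Let $\mathcal Z$ be the semialgebraic set of triples $(B,M,L)$ that satisfy $(B,M)\in\mathcal P$, \eqref{eq:L} and $\|L\|_0\le\delta-1$. The projection $(B,M,L)\mapsto L$ maps $\mathcal Z$ injectively into a finite union of subspaces of dimension $\delta-1$. So $\dim\mathcal Z\le\delta-1$, and the projection of $\mathcal Z$ to $\mathcal P$ is not onto. For any $(B,M)$ outside its image, every simultaneous solver has at least $\delta$ nonzeros.
\end{proof}

For $n=3r$, the bound in Proposition~\ref{prop:diag} exceeds $n^2/6$. Letting $n$ grow with $r$ fixed gives the exact price.

\begin{theorem}\label{thm:zero}
For every $r\ge1$, we have $\pi_0(r)=1+r$.
\end{theorem}

\begin{proof}
Adding the first inequality of Proposition~\ref{prop:merge0} to its transposed version gives
\[
2z^0_{134}\le(1+r)\bigl(z^0_{13}+z^0_{14}\bigr).
\]
The matrices of Proposition~\ref{prop:diag} have $z^0_{13},z^0_{14}\le n$. So they satisfy $\pi_0(A)\ge1+r-r(3r+1)/(2n)$, and we let $n\to\infty$.
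\end{proof}

\section{The price for prescribed dimensions}\label{sec:shape}

Theorems~\ref{thm:one} and~\ref{thm:zero} allow $m$ and $n$ to be much larger than $r$. When the dimensions are fixed, the two nullities of $A$ matter as much as its rank.

\begin{theorem}\label{thm:shape}
Let $1\le r\le\min\{m,n\}$ and $\rho:=\min\{r,m-r,n-r\}$. Then
\[
\tfrac1{14}(1+\rho)\le\pi_0(m,n,r)\le2(1+\rho),\qquad
\tfrac15\sqrt{1+\rho}\le\pi_1(m,n,r)\le3\sqrt{1+\rho}.
\]
\end{theorem}

\begin{proof}
The upper bounds follow from Proposition~\ref{prop:merge0}, Theorem~\ref{thm:zero} and Corollary~\ref{cor:upper}. Every price is at least $1$, so for the lower bounds we may assume that $\rho\ge1$. In each case we construct a matrix of order $r+\rho\le\min\{m,n\}$ and rank $r$. By Lemma~\ref{lem:basic}(ii), it can be padded with zeros to size $m\times n$.

\smallskip\noindent\emph{The 1-norm.}
Let $B$ be an orthogonal matrix of order $\rho$ with $\|B\|_\infty\le\sqrt{2/\rho}$, for example the discrete cosine transform (used for a similar purpose in \cite{FL26}). Let
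\[
U:=\begin{bmatrix}2I\\B\end{bmatrix},\qquad V:=\begin{bmatrix}I\\2B\end{bmatrix},\qquad A_0:=\tfrac15UV\T .
\]
By Lemma~\ref{lem:basic}(i), $G:=2I\oplus\frac12I$ is a least-squares solver for $A_0$, and $G^{-1}$ is a minimum-norm solver. Each has 1-norm $\frac52\rho$.

Partition a simultaneous solver $H$ into $\rho\times\rho$ blocks $H_{ij}$. From $V\T H=U\T$ and $HU=V$, we get
\[
H_{11}+2B\T H_{21}=2I,\qquad 2H_{11}+H_{12}B=I .
\]
So $4B\T H_{21}-H_{12}B=3I$, and taking traces gives $3\rho\le4\sqrt{2/\rho}\,\|H\|_1$. Thus $\pi_1(A_0)^2\ge\frac9{200}\rho$. Considering $A_0\oplus tI_{r-\rho}$ as $t\to\infty$, we obtain
\[
1+\rho\le\bigl(1+\tfrac{200}9\bigr)\pi_1(m,n,r)^2\le25\,\pi_1(m,n,r)^2 .
\]

\smallskip\noindent\emph{The number of nonzeros.}
Now let $A_0$ be the matrix of order $2\rho$ and rank $\rho$ given by Proposition~\ref{prop:diag}, with diagonal solvers $G_0$ and $K_0$. Every simultaneous solver for $A_0$ has at least $2\rho+\frac12\rho(\rho-1)$ nonzeros, and so at least $\frac12\rho(\rho-1)$ off the diagonal.

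Appending a large identity block would dilute the ratio, so we first enlarge $A_0$. Let $k:=\lfloor\sqrt{r/\rho}\rfloor$, so that $\rho k^2\le r\le4\rho k^2$. Let $\Pi:=\frac1k\mathbf 1_k\mathbf 1_k\T$. For $Y\in\R^{2\rho\times2\rho}$, define
\[
\Phi(Y):=Y\otimes\Pi+I_{2\rho}\otimes(I_k-\Pi).
\]
The map $\Phi$ preserves products and transposes, and hence pseudoinverses. So $\Phi(G_0)$ is a least-squares solver and $\Phi(K_0)$ is a minimum-norm solver for $A_1:=\Phi(A_0)$. Both are block diagonal, with at most $2\rho k^2$ nonzeros.

By Theorem~\ref{thm:char}, every simultaneous solver for $A_1$ is $A_1^\dagger+Z$ with $A_1Z=0$ and $ZA_1=0$. Multiplying these equations by $I\otimes(I-\Pi)$ shows that $Z=(I\otimes\Pi)Z(I\otimes\Pi)$. So $Z=Z_0\otimes\Pi$ for some $Z_0$, and then $A_0Z_0=0$ and $Z_0A_0=0$. Thus the solver equals $\Phi(H_0)$, where $H_0:=A_0^\dagger+Z_0$ is a simultaneous solver for $A_0$. Each off-diagonal nonzero of $H_0$ produces $k^2$ nonzeros of $\Phi(H_0)$. Therefore
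\[
z^0_{134}(A_1)\ge\tfrac12k^2\rho(\rho-1).
\]

The matrix $A_1$ has order $2\rho k$ and rank $\rho(2k-1)\le\rho k^2\le r$. So $A:=A_1\oplus I_{r-\rho(2k-1)}$ has order $r+\rho$ and rank $r$. Both $z^0_{13}(A)$ and $z^0_{14}(A)$ are at most $2\rho k^2+r\le6\rho k^2$. Hence $\pi_0(A)\ge(\rho-1)/12$, and
\[
1+\rho=2+(\rho-1)\le14\,\pi_0(A).\qedhere
\]
\end{proof}

For example, the node--arc incidence matrix of a connected graph has $\rho\le1$. By Theorem~\ref{thm:shape} and Corollary~\ref{cor:upper}, its price is at most $4$ in both measures, however large the graph is.

\section{Outlook}\label{sec:outlook}

We have not determined $\pi_1(r)$ exactly for every $r$. The first open case is $r=3$, where Theorem~\ref{thm:one} and monotonicity give $3\le\pi_1(3)\le1+\sqrt6$. Because $\|\Theta\|_F^2=2r$, Proposition~\ref{prop:lower} reaches the upper bound only if $\Theta S$ is a multiple of a $\pm1$ matrix. For $r=3$, this would be a symmetric $\pm1$ matrix of rank $6$ whose nonzero singular values are all equal. Nikiforov \cite[Question~2.20]{Nik} asked whether such a matrix exists.

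Our results concern the worst case, and the experiments of \cite{FFL} suggest that typical prices are small. One simple bound points in the same direction. The singular-value decomposition shows that $\langle A^\dagger,H\rangle=\|A^\dagger\|_F^2$ for every $H$ satisfying P1, and so
\[
\pi_1(A)\le\frac{\|A^\dagger\|_1\|A^\dagger\|_\infty}{\|A^\dagger\|_F^2}\,.
\]
A large price therefore requires entries of very different sizes in $A^\dagger$. It would be interesting to know whether, for matrices with independent uniformly random singular vectors, $\pi_1(A)$ is bounded by an absolute constant with high probability, regardless of the dimensions and the singular values.

\end{document}
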